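# A Short Proof of the Faster Rate for Private Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asi, Raman and Talwar (2025) showed that adversarial bandits with $K$ actions and $T$ rounds admit an $\varepsilon$-differentially private algorithm with expected regret $O(\sqrt{KT/\varepsilon})$. They add Laplace noise to batched losses and then invoke a regret theorem for heavy-tailed bandits. We give a short proof that imports no theorem about privacy or bandits. Each batch is summarized by one coin flip, so the non-private learner only sees losses in $\{0,1\}$. Privacy then follows from one likelihood ratio, and the regret bound from one algebraic identity. The algorithm is efficient, does not need to know $T$, and has regret at most $16\sqrt{KT/\varepsilon}+1/\varepsilon$ for every $\varepsilon\le 1$. We also recover their generic conversion theorem as originally stated.

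## 1 Introduction

An adversarial bandit learner chooses one of $K$ actions in each of $T$ rounds. Every action has a loss in $[0,1]$ in every round, but the learner sees only the loss of the action it chose. Its regret is the amount by which its total loss exceeds that of the best single action. When each round's losses come from a different person, the published actions should reveal little about any one round. Differential privacy makes this requirement precise.

The main result of Asi, Raman and Talwar (2025) is that $\varepsilon$-differential privacy is compatible with expected regret $O(\sqrt{KT/\varepsilon}+1/\varepsilon)$. Their proof has two parts. The first (their Theorem 1) holds each action for about $1/\varepsilon$ rounds and passes the average loss, plus Laplace noise, to a non-private algorithm. The second (their Corollary 2) supplies an algorithm that tolerates this signed, unbounded feedback without losing a logarithmic factor.

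Most of the work lies in the second part, which uses the HTINF algorithm of Huang, Dai and Huang (2022). HTINF discards observations whose magnitude exceeds an action-dependent threshold. Its analysis controls the resulting bias through a "truncated non-negativity" condition, which must be verified for the noise. It then bounds the remaining regret through a decomposition into Bregman divergences.

**Main Contributions.** We reprove the result in two steps.

1. **One bit per batch.** We pass the learner a coin flip whose bias is an affine function of the batch average. Keeping the bias away from $0$ and $1$ gives privacy. Since the function is affine, regret is only rescaled. Any algorithm for losses in $[0,1]$ can therefore be used with its ordinary regret bound, and no tail or truncation estimate is needed.

2. **One identity for the regret.** We prove the required non-private bound, $4\sqrt{KT}$ at every horizon, by following the maximum of a function of one real variable. A single identity accounts for both the new observation and the change of learning rate.

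| | Asi et al. (2025) | This paper |
|---|---|---|
| Feedback per batch | average loss plus Laplace noise | one bit |
| Base algorithm must handle | signed, unbounded losses | losses in $\{0,1\}$ |
| Its regret bound | cited from Huang et al. (2022) | proved in Lemma 5 |
| Final bound | $208\sqrt{KT/\varepsilon}+2/\varepsilon$ | $16\sqrt{KT/\varepsilon}+1/\varepsilon$ |

*Table 1: The two proofs compared.*

Section 3 contains the entire proof of the rate. Section 4 proves the original Laplace form of the conversion theorem and shows that it, too, yields the rate without a heavy-tailed algorithm. In both sections we replace HTINF rather than reanalyze it.

### 1.1 Related Works

**Adversarial Bandits.** Importance-weighted loss estimates go back to Auer et al. (2002). Our base algorithm is the implicitly normalized forecaster of Audibert and Bubeck (2009), in the horizon-free form called Tsallis-INF by Zimmert and Seldin (2021). Its $O(\sqrt{KT})$ guarantee is due to these authors. Abernethy, Lee and Tewari (2015) analyze such algorithms through a potential, and ours is a one-variable form of that potential. The closest calculation we know is Lemma 7 of Gan (2026), which treats a fixed learning rate and also bounds the new potential by reusing the old normalizing constant. The sum of reciprocals in the potential is the barrier of Batson, Spielman and Srivastava (2012), which Allen-Zhu, Liao and Orecchia (2015) connected to regret minimization. The batching reduction is that of Arora, Dekel and Tewari (2012).

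**Private Bandits.** Agarwal and Singh (2017) and Tossou and Dimitrakakis (2017) add Laplace noise in every round and obtain regret $\tilde O(\sqrt{KT}/\varepsilon)$. The latter restore boundedness by discarding extreme observations, at a logarithmic cost. We take from Asi et al. (2025) the idea of privatizing batches of length $1/\varepsilon$. Later work continues to quote their bound (Pasteris, Savani and Turocy, 2026), and we know of no other proof of it. Our privacy argument is the usual one for parallel composition (McSherry, 2009), written out directly.

**Randomized Response.** The coin is a version of Warner's (1965) randomized response. Gajane, Urvoy and Kaufmann (2018) and Ren et al. (2020) apply it to individual rewards in locally private stochastic bandits, where it shrinks gaps between actions by a factor of order $\varepsilon$. We apply it to an average of about $1/\varepsilon$ losses, where it shrinks them only by a constant factor.

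## 2 Preliminaries

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$. The Bernoulli distribution with mean $p$ is $\mathrm{Ber}(p)$. The distribution $\mathrm{Lap}(\lambda)$, used only in Section 4, has density $e^{-|z|/\lambda}/(2\lambda)$.

### 2.2 The Adversarial Bandit Problem

Loss functions $\ell_1,\dots,\ell_T:[K]\to[0,1]$ are fixed before play begins. In round $t$ the learner chooses $I_t\in[K]$ and observes $\ell_t(I_t)$. A *bandit algorithm* $\mathcal A$ specifies the probability $\mathcal A(i\mid h)$ of choosing $i$ after each history $h$ of actions and real-valued observations. An algorithm with additional internal randomness takes this form after conditioning on the history. Its worst-case expected regret is

$$
\mathrm R_{\mathcal A}(T,K)=\sup_{\ell_1,\dots,\ell_T}\ \max_{i\in[K]}\ \mathbb E\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(i)\bigr).
$$

A horizon that is not an integer is rounded down.

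### 2.3 Differential Privacy

Two loss sequences are *neighbors* if they differ in only one round.

**Definition 1 (Differential privacy).** A bandit algorithm is $\varepsilon$-differentially private if, for all $T$, all neighbors $\ell,\ell'$ and all $E\subseteq[K]^T$,

$$
\mathbb P_{\ell}\bigl[(I_1,\dots,I_T)\in E\bigr]\le e^{\varepsilon}\,\mathbb P_{\ell'}\bigl[(I_1,\dots,I_T)\in E\bigr].
$$

## 3 Private Adversarial Bandits from One Bit per Batch

Our conversion is stated in terms of the ordinary regret of the base algorithm.

**Theorem 1 (Generic Conversion).** *For every bandit algorithm $\mathcal B$, integer $\tau\ge1$ and $\varepsilon>0$, there is an $\varepsilon$-differentially private bandit algorithm $\mathcal A$ such that, for all $T$,*

$$
\mathrm R_{\mathcal A}(T,K)\le\Bigl(\tau+\frac2\varepsilon\Bigr)\,\mathrm R_{\mathcal B}\Bigl(\frac T\tau,K\Bigr)+\tau-1 .
$$

Taking $\mathcal B$ to be Tsallis-INF gives the rate of Asi et al. (2025).

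**Corollary 2 (Main Result).** *For every $\varepsilon\in(0,1]$, there is an $\varepsilon$-differentially private bandit algorithm $\mathcal A$ such that, for all $T$,*

$$
\mathrm R_{\mathcal A}(T,K)\le 16\sqrt{\frac{KT}{\varepsilon}}+\frac1\varepsilon .
$$

Regret never exceeds $T$, and $\min\{T,1/\varepsilon\}\le\sqrt{T/\varepsilon}$. The regret is therefore also at most $17\sqrt{KT/\varepsilon}$.

### 3.1 Proof of Theorem 1

Batch $j$ consists of rounds $(j-1)\tau+1,\dots,j\tau$. Let $a_j(i)\in[0,1]$ be the average loss of action $i$ over this batch, and set

$$
\lambda=\frac1{\varepsilon\tau},\qquad c(a)=\frac{\lambda+a}{1+2\lambda}.
$$

For example, if $\tau=1/\varepsilon$, then $c(a)=(1+a)/3$.

> **Algorithm 1: One-Bit Conversion**
>
> **Input:** bandit algorithm $\mathcal B$, batch size $\tau$, privacy parameter $\varepsilon$.
>
> For $j=1,2,\dots$:
> 1. Get an action $J_j$ from $\mathcal B$.
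> 2. Play $J_j$ throughout batch $j$, and compute $a_j(J_j)$ from the observed losses.
> 3. Draw $Y_j\sim\mathrm{Ber}\bigl(c(a_j(J_j))\bigr)$ and report $Y_j$ to $\mathcal B$ as its loss.

Theorem 1 is the conjunction of the next two lemmas.

**Lemma 3 (Privacy guarantee).** *Algorithm 1 is $\varepsilon$-differentially private.*

*Proof.* When the batch average is $a$, the two possible reports have probabilities

$$
q(1\mid a)=\frac{\lambda+a}{1+2\lambda},\qquad q(0\mid a)=\frac{\lambda+1-a}{1+2\lambda}.
$$

Both numerators are at least $\lambda$. Moving $a$ by at most $1/\tau=\varepsilon\lambda$ therefore multiplies each by at most $1+\varepsilon$, so

$$
q(y\mid a)\le e^{\varepsilon}q(y\mid a')\qquad\text{for } a,a'\in[0,1] \text{ with } |a-a'|\le 1/\tau. \tag{1}
$$

Take two neighboring loss sequences. Pad both with zero losses to fill a whole number $m$ of batches, which does not affect the first $T$ actions. A transcript $(i_1,y_1,\dots,i_m,y_m)$ of actions and reports has probability

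$$
\prod_{j=1}^m \mathcal B(i_j\mid i_1,y_1,\dots,i_{j-1},y_{j-1})\;q\bigl(y_j\mid a_j(i_j)\bigr).
$$

Passing from one sequence to the other changes $a_j(i_j)$ for at most one $j$, and by at most $1/\tau$. By (1), the product changes by a factor of at most $e^\varepsilon$. Now sum over the transcripts whose actions lie in $E$. ∎

The same proof gives privacy when each $\ell_t$ is chosen by a rule that depends on earlier actions, and neighbors differ in one such rule. Indeed, fixing the transcript fixes those actions.

**Lemma 4 (Utility guarantee).** *Algorithm 1 has regret at most $(\tau+2/\varepsilon)\,\mathrm R_{\mathcal B}(n,K)+\tau-1$, where $n=\lfloor T/\tau\rfloor$.*

*Proof.* Fix the losses and an action $i^\star$. At most $\tau-1$ rounds lie outside the first $n$ batches, so

$$
\mathbb E\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(i^\star)\bigr)\le\tau\,\mathbb E\sum_{j=1}^n\bigl(a_j(J_j)-a_j(i^\star)\bigr)+\tau-1. \tag{2}
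$$

We may flip all coins in advance: draw independent bits $b_j(i)$ with means $c(a_j(i))$, and report $Y_j=b_j(J_j)$. The action $J_j$ is independent of the row $b_j$, and $c$ is affine with slope $1/(1+2\lambda)$. Hence

$$
\mathbb E\sum_{j=1}^n\bigl(a_j(J_j)-a_j(i^\star)\bigr)
=(1+2\lambda)\,\mathbb E\sum_{j=1}^n\bigl(b_j(J_j)-b_j(i^\star)\bigr)
\le(1+2\lambda)\,\mathrm R_{\mathcal B}(n,K). \tag{3}
$$

The inequality holds because, given the table $b$, algorithm $\mathcal B$ faces a fixed sequence of losses in $[0,1]$. Substitute (3) into (2) and use $\tau(1+2\lambda)=\tau+2/\varepsilon$. ∎

### 3.2 Proof of Corollary 2

It remains to supply a base algorithm. The following one keeps an estimate $L_t(i)$ of each action's cumulative loss.

> **Algorithm 2: Tsallis-INF**
>
> **Initialize:** $L_1(i)=0$ for all $i\in[K]$.
>
> For $t=1,2,\dots$:
> 1. Find $z_t<\min_i L_t(i)$ such that the numbers $p_t(i)=t/(L_t(i)-z_t)^2$ sum to $1$.
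> 2. Draw $I_t\sim p_t$ and observe $\ell_t(I_t)$.
> 3. Set $L_{t+1}=L_t+g_t$, where $g_t(i)=\ell_t(i)\,\mathbb I\{I_t=i\}/p_t(i)$.

On the interval $z<\min_iL_t(i)$, the sum $\sum_i t/(L_t(i)-z)^2$ increases strictly and continuously from $0$ to $\infty$. Thus $z_t$ exists, is unique, and can be found by bisection.

**Lemma 5 (Non-private regret).** *For every $n$, the regret of Algorithm 2 after $n$ rounds is at most $4\sqrt{Kn}$.*

*Proof.* Assume $n\ge1$, and fix the losses and an action $i^\star$. Define

$$
f_t(z)=z-\sum_{i=1}^K\frac{t}{L_t(i)-z}\qquad\text{for } z<\min_iL_t(i).
$$

The derivative $f_t'(z)=1-\sum_i t/(L_t(i)-z)^2$ is decreasing and vanishes at $z_t$. So $\Phi_t:=f_t(z_t)$ is the maximum of $f_t$. At the start, $z_1=-\sqrt K$ and $\Phi_1=-2\sqrt K$. At the end, $\Phi_{n+1}\le z_{n+1}\le L_{n+1}(i^\star)$.

Fix $t$, and abbreviate $x_i=L_t(i)-z_t>0$, $p_i=t/x_i^2$ and $g_i=g_t(i)\ge0$. Since $L_{t+1}\ge L_t$, the point $z_t$ lies in the domain of $f_{t+1}$, and so $\Phi_{t+1}\ge f_{t+1}(z_t)$. Therefore

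$$
\begin{aligned}
\Phi_{t+1}-\Phi_t
&\ge\sum_i\Bigl(\frac t{x_i}-\frac{t+1}{x_i+g_i}\Bigr)\\
&=\sum_i\Bigl(p_ig_i-\frac{1+p_ig_i^2}{x_i+g_i}\Bigr)\\
&\ge\ell_t(I_t)-\sum_i\frac{1+p_ig_i^2}{x_i}.
\end{aligned} \tag{4}
$$

To check the equality, multiply either summand by $x_i+g_i$: both give $p_ix_ig_i-1$.

Given the past, $g_i$ has mean $\ell_t(i)$, and $p_ig_i^2$ has mean $\ell_t(i)^2\le1$. Also $\sum_i 1/x_i^2=1/t$, so $\sum_i1/x_i\le\sqrt{K/t}$ by Cauchy–Schwarz. The last sum in (4) thus has expectation at most $2\sqrt{K/t}$. Summing over $t$ and using $\sum_{t=1}^n t^{-1/2}\le2\sqrt n-1$, we get

$$
\mathbb E\sum_{t=1}^n\ell_t(I_t)
\le\mathbb E\,L_{n+1}(i^\star)+2\sqrt K+2\sum_{t=1}^n\sqrt{\frac Kt}
\le\sum_{t=1}^n\ell_t(i^\star)+4\sqrt{Kn}.\qquad∎
$$

*Proof of Corollary 2.* Apply Theorem 1 to Algorithm 2 with $\tau=\lceil1/\varepsilon\rceil$. Then $\tau+2/\varepsilon\le4/\varepsilon$, $T/\tau\le\varepsilon T$ and $\tau-1\le1/\varepsilon$. By Lemma 5, the regret is at most

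$$
\frac4\varepsilon\cdot4\sqrt{K\varepsilon T}+\frac1\varepsilon=16\sqrt{\frac{KT}\varepsilon}+\frac1\varepsilon.\qquad∎
$$

## 4 The Conversion with Laplace Noise

Asi et al. (2025) state their conversion in terms of regret under noisy feedback. Let $\tilde{\mathrm R}_{\mathcal B}(n,K,\lambda)$ be defined like $\mathrm R_{\mathcal B}(n,K)$, except that independent $\mathrm{Lap}(\lambda)$ noise is added to each observation. Regret is still measured on the true losses. Their statement follows from the calculations above.

**Theorem 6 (Laplace Conversion; Theorem 1 of Asi et al., 2025).** *For every bandit algorithm $\mathcal B$, integer $\tau\ge1$, $\varepsilon\in(0,1]$ and $\lambda\ge1/(\varepsilon\tau)$, there is an $\varepsilon$-differentially private algorithm with regret at most*

$$
\tau\,\tilde{\mathrm R}_{\mathcal B}(T/\tau,K,\lambda)+\tau .
$$

*In particular, there is one with regret at most $\frac2\varepsilon\tilde{\mathrm R}_{\mathcal B}(\varepsilon T,K,1)+\frac2\varepsilon$.*

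*Proof.* In Algorithm 1, report $Y_j=a_j(J_j)+Z_j$ instead, with independent $Z_j\sim\mathrm{Lap}(\lambda)$. This is the algorithm of Asi et al. The density $q(y\mid a)=e^{-|y-a|/\lambda}/(2\lambda)$ satisfies (1) by the triangle inequality. Privacy follows as in Lemma 3, integrating over the reports. The regret bound is (2) together with the definition of $\tilde{\mathrm R}_{\mathcal B}$.

For the last claim, take $\lambda=1$ and $\tau=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Then $T/\tau\le\varepsilon T$. Moreover, $\tilde{\mathrm R}_{\mathcal B}$ is nonnegative and nondecreasing in the horizon, because one can append rounds with zero losses. ∎

Even this feedback can be made bounded with no bias to control. The reason is that the Laplace tails are memoryless. For unbiased post-processing of Laplace noise in general, see Calmon et al. (2025).

**Lemma 7 (Removing the tails).** *For every bandit algorithm $\mathcal B$ and $\lambda>0$, there is an algorithm $\mathcal B'$ such that $\tilde{\mathrm R}_{\mathcal B'}(n,K,\lambda)\le(1+2\lambda)\,\mathrm R_{\mathcal B}(n,K)$ for all $n$.*

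*Proof.* Let $c(y)=(\lambda+y)/(1+2\lambda)$ for $y\in\mathbb R$. Define $\varphi(y)=c(y)$ on $[0,1]$, $\varphi(y)=0$ for $y<0$, and $\varphi(y)=1$ for $y>1$. Algorithm $\mathcal B'$ applies $\varphi$ to each observation and passes the result to $\mathcal B$.

Let $Y=a+Z$, with $a\in[0,1]$ and $Z\sim\mathrm{Lap}(\lambda)$. Given that $Y$ falls beyond a specified end of $[0,1]$, its distance from that end is exponential with mean $\lambda$. Hence

$$
\mathbb E[c(Y)\mid Y<0]=c(-\lambda)=0,\qquad \mathbb E[c(Y)\mid Y>1]=c(1+\lambda)=1,
$$

and so $\mathbb E\,\varphi(Y)=\mathbb E\,c(Y)=c(a)$.

For true losses $a_1,\dots,a_n$, draw independent noise $Z_j(i)$ in advance and put $b_j(i)=\varphi(a_j(i)+Z_j(i))$. These entries are independent, lie in $[0,1]$, and have means $c(a_j(i))$. The derivation of (3) used nothing else, so (3) gives the claim. ∎

By Theorem 6 and Lemmas 5 and 7, the Laplace conversion itself attains regret $24\sqrt{KT/\varepsilon}+2/\varepsilon$.

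## 5 Discussion

The rate $O(\sqrt{KT/\varepsilon})$ follows from batching, randomized response and the ordinary bandit bound. A different batch size cannot improve the order of our estimate, since $(\tau+2/\varepsilon)/\sqrt\tau\ge\sqrt{8/\varepsilon}$ for every $\tau$. Asi et al. (2025) ask whether the dependence on $\varepsilon$ can be separated additively from the dependence on $T$. Our argument does not address that question.
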